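\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\title{A barrier proof of consensus for Hegselmann--Krause type models
with time delay and attractive-lacking interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an all-to-all Hegselmann--Krause model with a positive,
bounded, continuous influence function, a constant time delay $\tau\ge0$
of any size, and a common continuous weight $\alpha(t)\in[0,1]$ that may
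switch the interaction off. We give a short proof of the theorem of
Continelli and Pignotti that, if $\alpha$ is persistently active,
consensus is reached at an exponential rate independent of the number of
agents. The opinions are trapped between two barriers whose distance
solves a scalar linear equation. One comparison lemma suffices, and no
iteration over time intervals is needed. The proof gives an explicit
estimate, which yields consensus whenever $\int_0^\infty\alpha=\infty$.
It also applies to the continuum model, for Lipschitz influence functions
and initial data supported in a bounded set.
\end{abstract}

\section{Introduction}

Among multiagent systems, the Hegselmann--Krause model \cite{HK} for
opinion formation and the Cucker--Smale model \cite{CS} for flocking are
two standard descriptions of how a group comes to agree. Two effects can
work against agreement: communication may be interrupted, and information
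may arrive late.

Interruptions have been studied under persistence conditions on the
communication weights, see e.g.\ \cite{BF,ABR}. For delays in linear
consensus networks we refer to \cite{Moreau,PC}. For the nonlinear
Hegselmann--Krause model, consensus was obtained for small delays in
\cite{CPP}, and for arbitrary delays by Haskovec, first with normalized
weights \cite{H1} and then without normalization \cite{H2}. Building on
work of Rodriguez Cartabia \cite{RC}, Continelli and Pignotti \cite{CP1}
proved exponential decay at a rate independent of the number $N$ of
agents.

In \cite{CP}, the same authors combined the two effects in the model
\[
\frac{d}{dt}x_i(t)=\frac{\alpha(t)}{N-1}\sum_{j:j\ne i}
\psi(x_i(t),x_j(t-\tau))\,(x_j(t-\tau)-x_i(t)),\qquad i=1,\dots,N.
\]
Here $\psi$ is positive, bounded and continuous, $\tau\ge0$ is constant,
and $\alpha$ is continuous with values in $[0,1]$. Their main result,
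\cite[Theorem 3.1]{CP}, is exponential convergence to consensus, uniformly
in $N$, under the persistence condition (WF) recalled below. Its proof
uses five lemmas, a distinction of cases, and a three-step recursion for
the diameters of the solution over time windows. Extensions to directed
graphs and pair-dependent delays are given in \cite{CCP1,CCP2}.

The most direct earlier argument that we know, and the closest to ours,
is due to Haskovec and Rodriguez Cartabia \cite[Lemmas 6 and 7]{HRC}. It
is written for a Cucker--Smale system without interruptions, but it can
be adapted to the model above. It has three stages. First, the convex
hulls of the recent states are shown to be nested. Next, the
variation-of-constants formula is substituted into itself, to show that
after a fixed time every state contains a fixed fraction of an earlier
mean. Finally, the resulting contraction is iterated.

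In this paper we replace these stages by one comparison. We project the
opinions on a line and place a barrier on each side of them. Both barriers
move slowly towards the delayed mean opinion, according to the same linear
equation. One integration shows that they never meet an agent. When their
equations are subtracted the mean cancels, and the diameter $d(t)$ of the
opinions is seen to satisfy
\begin{equation}\label{intro}
d(t)\le D_0\exp\Big(-\psi_0e^{-4K\tau}\int_\tau^t\alpha(s)\,ds\Big),
\qquad t\ge\tau.
\end{equation}
Here $D_0$ is the diameter of the initial data, $K=\|\psi\|_\infty$, and
$\psi_0$ is the minimum of $\psi$ over pairs of points in a ball
containing the data. The same comparison gives the a priori bound on the
opinions, so no separate invariance lemma is needed. Condition (WF) enters
only at the end, to bound the integral in \eqref{intro} from below. The
delayed and undelayed theorems of \cite{CP}, which are proved separately
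there, both follow.

Scalar projections and first-contact arguments are standard, and are used
in \cite{CP}. Extracting a contribution common to all agents is Doeblin's
idea from the theory of Markov chains (see \cite{Seneta}), and it also
underlies \cite{HRC}. To our knowledge, the moving barriers and the
estimate \eqref{intro} are new. Our proof uses that all agents interact,
with one weight and one constant delay. It does not cover the more general
graphs or delays of \cite{CP1,CCP1,CCP2,HRC}.

Section 2 contains the consensus estimates and their proof. In Section 3
we apply the same argument to the continuum model.

\section{The Hegselmann--Krause model with time delay and lack of
interaction}

Let $N\ge2$ and $\tau\ge0$. We write $|\cdot|$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of
$\R^d$. The opinions $x_1,\dots,x_N:[-\tau,+\infty)\to\R^d$ are
continuous, are prescribed on $[-\tau,0]$, and satisfy
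\begin{equation}\label{model}
x_i'(t)=\sum_{j:j\ne i}w_{ij}(t)\,(x_j(t-\tau)-x_i(t)),\qquad t>0,
\end{equation}
where
\[
w_{ij}(t):=\frac{\alpha(t)}{N-1}\,\psi(x_i(t),x_j(t-\tau)).
\]
Throughout, $\psi:\R^d\times\R^d\to\R$ is positive, bounded and
continuous, and $\alpha:[0,+\infty)\to[0,1]$ is continuous. We set
\begin{gather*}
K:=\|\psi\|_\infty,\qquad
R_0:=\max_i\max_{s\in[-\tau,0]}|x_i(s)|,\qquad
\psi_0:=\min_{|p|,|q|\le R_0}\psi(p,q)>0,\\
D_0:=\max_{i,j}\max_{s,s'\in[-\tau,0]}|x_i(s)-x_j(s')|,\qquad
d(t):=\max_{i,j}|x_i(t)-x_j(t)|.
\end{gather*}
Note that $\sum_{j\ne i}w_{ij}\le K$. An interval $[\tau,t]$ is understood
to be empty when $t<\tau$.

\begin{defn}
A solution to \eqref{model} \emph{converges to consensus} if $d(t)\to0$
as $t\to\infty$.
\end{defn}

\begin{thm}\label{main}
Let $\psi$, $\alpha$ and $\tau$ be as above, and let
$\kappa:=\psi_0e^{-4K\tau}$. Then every solution to \eqref{model}
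satisfies
\begin{equation}\label{est}
d(t)\le D_0\exp\Big(-\kappa\int_{[\tau,t]}\alpha(s)\,ds\Big),
\qquad\forall t\ge0.
\end{equation}
In particular, it converges to consensus if $\int_0^\infty\alpha=\infty$.
\end{thm}

The persistence condition of \cite{CP} is the following.
\begin{itemize}
\item[(WF)] There are $T,\bar\alpha>0$ and times $0=t_0<t_1<\cdots$,
$t_n\to\infty$, such that $t_n-t_{n-1}\le T$ and
$\int_{t_{n-1}}^{t_n}\alpha\ge\bar\alpha$ for all $n\ge1$.
\end{itemize}

\begin{cor}\label{expo}
Assume in addition {\rm(WF)}, and let $\gamma:=\kappa\bar\alpha/T$, which
is independent of $N$. Then, for all $t\ge0$:
\begin{itemize}
\item[\rm(i)] $d(t)\le D_0e^{-\gamma(t-2T-\tau)}$;
\item[\rm(ii)] $d(t)\le D_0e^{-\gamma(t-3T+\tau)}$, if $t_1\ge\tau$;
\item[\rm(iii)] $d(t)\le d(0)e^{-\gamma(t-T)}$, if $\tau=0$.
\end{itemize}
\end{cor}

\begin{oss}
Part (iii) is Theorem 2.1 of \cite{CP}, and part (ii) is Theorem 3.1 of
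\cite{CP}. Indeed, the latter is proved there after normalizing the
sequence so that $\tau\le t_n-t_{n-1}\le T$ for all $n$, with $T$ enlarged
if necessary. This is possible for every $\tau$: keep $t_0$, then
repeatedly keep the first later time at distance at least $\tau$ from the
last one kept, and replace $T$ by $T+\tau$. Part (i) needs no
normalization. Remark \ref{sharp} shows that the normalization cannot
simply be dropped from (ii).
\end{oss}

\subsection{Proof of Theorem \ref{main}}

Fix a solution to \eqref{model}. Given a unit vector $v\in\R^d$, put
\[
u_i:=\langle x_i,v\rangle,\qquad \bar u:=\frac1N\sum_{j=1}^Nu_j.
\]
Given $c\ge0$, we call \emph{barrier} a continuous function
$m:[-\tau,+\infty)\to\R$ that is constant on $[-\tau,\tau]$ and satisfies
\begin{equation}\label{barrier}
m'(t)=c\,e^{-4K\tau}\alpha(t)\,\big(\bar u(t-\tau)-m(t-\tau)\big),
\qquad t>\tau.
\end{equation}
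This equation is linear, so each value $m(0)$ determines one barrier,
which is piecewise $C^1$.

\begin{lem}\label{comp}
Let $c\in[0,K]$ be such that $w_{ij}(t)\ge c\,\alpha(t)/N$ for all $t\ge0$
and $i\ne j$. If a barrier satisfies $m<\min_iu_i$ on $[-\tau,0]$, then it
does so on $[-\tau,+\infty)$.
\end{lem}

\begin{proof}
Put $z_j:=u_j-m$. Suppose that there is a first time $t>0$ at which some
$z_i$ vanishes. On $[-\tau,t]$ all the $z_j$ are nonnegative, so $m$ is
nondecreasing there by \eqref{barrier}. Hence, for $s\in[0,t]$,
\[
y(s):=u_i(s)-m(s-\tau)\ge z_i(s)\ge0.
\]
By \eqref{model}, $u_i'(s)=\sum_{j\ne i}w_{ij}(s)\,(z_j(s-\tau)-y(s))$.
Since $\sum_{j\ne i}w_{ij}\le K$, we get
\begin{equation}\label{key}
u_i'(s)+2Ky(s)\ge\frac{c\,\alpha(s)}{N}\sum_{j:j\ne i}z_j(s-\tau)+Kz_i(s).
\end{equation}
We estimate $I:=\int_0^te^{2Ks}(u_i'+2Ky)\,ds$ from both sides.

The last term of \eqref{key} supplies the index $j=i$ missing from the
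sum. Indeed, shifting the variable by $\tau$ and using $K\ge c\alpha/N$,
\[
\int_0^te^{2Ks}Kz_i(s)\,ds\ge
e^{-2K\tau}\int_{[\tau,t]}e^{2Ks}\,\frac{c\,\alpha(s)}{N}\,z_i(s-\tau)\,ds.
\]
Therefore, by \eqref{key}, \eqref{barrier}, and since $m$ is constant on
$[-\tau,\tau]$,
\begin{equation}\label{lower}
\begin{split}
I&\ge e^{-2K\tau}\int_{[\tau,t]}e^{2Ks}\,\frac{c\,\alpha(s)}{N}
\sum_{j=1}^Nz_j(s-\tau)\,ds\\
&=\int_0^te^{2K(s+\tau)}m'(s)\,ds
=\int_0^{t+\tau}e^{2Ks}m'(s-\tau)\,ds.
\end{split}
\end{equation}
On the other hand, $u_i'(s)=y'(s)+m'(s-\tau)$ and $y(0)>0$, while
$u_i(t)=m(t)$ gives $y(t)=\int_t^{t+\tau}m'(s-\tau)\,ds$. As $m'\ge0$ up
to time $t$,
\begin{equation}\label{upper}
I=e^{2Kt}y(t)-y(0)+\int_0^te^{2Ks}m'(s-\tau)\,ds
<\int_0^{t+\tau}e^{2Ks}m'(s-\tau)\,ds,
\end{equation}
which contradicts \eqref{lower}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Lemma \ref{comp} always applies with $c=0$, when the barriers are the
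constants. It gives $\langle x_i(t),v\rangle\ge-R_0$ for every unit vector
$v$, that is, $|x_i(t)|\le R_0$. Hence the lemma also applies with
$c=\psi_0$, which we now fix.

Let $v$ be a unit vector and $\epsilon>0$. The values of $u_1,\dots,u_N$
on $[-\tau,0]$ lie in an open interval of length $D_0+\epsilon$. Let $m$
and $M$ be the barriers starting from its left and right endpoints. Since
$-M$ is a barrier for the vector $-v$, Lemma \ref{comp} gives $m<u_i<M$
for all $i$ and at all times. So $r:=M-m$ is positive, equals
$D_0+\epsilon$ on $[-\tau,\tau]$, and by \eqref{barrier} solves
\[
r'(t)=-\kappa\,\alpha(t)\,r(t-\tau),\qquad t>\tau.
\]
Thus $r$ is nonincreasing, whence $r'\le-\kappa\alpha r$ for $t>\tau$, and
\[
\langle x_i(t)-x_j(t),v\rangle\le r(t)\le
(D_0+\epsilon)\exp\Big(-\kappa\int_{[\tau,t]}\alpha(s)\,ds\Big).
\]
As $i$, $j$, $v$ and $\epsilon$ are arbitrary, \eqref{est} follows.
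\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{expo}}]
Let $k$ be the first index with $t_k\ge\tau$. For $t\ge t_k$, the interval
$[\tau,t]$ contains at least $\lfloor(t-t_k)/T\rfloor$ of the intervals
$[t_{n-1},t_n]$. So $\int_{[\tau,t]}\alpha\ge\bar\alpha(t-t_k-T)/T$, which
is trivially true for $t<t_k$ as well. By \eqref{est},
\[
d(t)\le D_0e^{-\gamma(t-t_k-T)}.
\]
We always have $t_k\le\tau+T$, which gives (i). If $\tau\le t_1$, then
$\tau\le T$ and $t_k\le T\le2T-\tau$, which gives (ii). If $\tau=0$, then
$t_k=0$ and $D_0=d(0)$, which gives (iii).
\end{proof}

The proof is complete. The next two remarks concern the constants.

\begin{oss}
If $\tau=0$ and $\psi\equiv K$, then
$d(t)=d(0)\exp\big(-\frac{N}{N-1}K\int_0^t\alpha\big)$. So, without delay,
$\kappa=\psi_0$ is the best constant valid for all $N$, and the condition
$\int_0^\infty\alpha=\infty$ cannot be removed. We do not claim that the
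factor $e^{-4K\tau}$ is optimal.
\end{oss}

\begin{oss}\label{sharp}
For $\tau>0$, the shift $2T+\tau$ in Corollary \ref{expo}(i) cannot be
reduced. Take two agents on the real line and
$0<\delta<\frac12\min\{\tau,T\}$, and set
\[
J:=[\tau-\delta,\tau+2T-3\delta],\qquad
\alpha(t):=\min\{1,\operatorname{dist}(t,J)\}.
\]
Then (WF) holds with this $T$ and some $\bar\alpha>0$: subdivide
$[0,\tau-2\delta]$ into steps of length at most $T$, and continue with
steps of length $T$. Let $(x_1,x_2)$ equal $(0,1)$ on $[-\tau,-\delta]$
and move affinely to $(1,0)$ at time $0$. On $[0,\tau-\delta]$ each agent
receives its own current opinion, and on $J$ there is no interaction.
Hence $d(t)=D_0=1$ up to time $\tau+2T-3\delta$, and $\delta$ is
arbitrarily small.

In particular, without normalization, the shift $3T-\tau$ of \cite{CP} is
valid for $\tau\le T/2$, by (i), and fails in general for $\tau>T/2$,
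whatever the positive rate.
\end{oss}

\section{The continuum model}

Let $\mathcal P_1(\R^d)$ be the space of probability measures with finite
first moment, endowed with the $1$-Wasserstein distance. The mean-field
counterpart of \eqref{model} is
\begin{equation}\label{pde}
\partial_t\mu_t+\operatorname{div}(F_t\,\mu_t)=0,\qquad
F_t(x):=\alpha(t)\int_{\R^d}\psi(x,q)\,(q-x)\,d\mu_{t-\tau}(q),
\end{equation}
for $t>0$, with $\mu_s$ prescribed for $s\in[-\tau,0]$. The barriers apply
to it directly, with no passage to the limit in $N$. No index is missing
from the integral, so the constant improves.

\begin{thm}
Let $\psi$, $\alpha$ and $\tau$ be as in Section 2, with $\psi$ also
Lipschitz continuous. Let $\mu\in C([-\tau,+\infty);\mathcal P_1(\R^d))$
solve \eqref{pde} in the sense of distributions, and assume that
$S:=\bigcup_{s\in[-\tau,0]}\supp\mu_s$ is bounded. Define $\psi_0$ as
before, with $R_0:=\sup_{x\in S}|x|$. Then
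\[
\diam(\supp\mu_t)\le(\diam S)\,
\exp\Big(-\psi_0e^{-K\tau}\int_0^t\alpha(s)\,ds\Big),\qquad\forall t\ge0.
\]
\end{thm}

\begin{proof}
The field $F_t(x)$ is continuous. Locally uniformly in $t$, it is locally
Lipschitz in $x$ and grows at most linearly. For such a field the flow
$X(t,\cdot)$ is global, and a continuous curve in $\mathcal P_1(\R^d)$
solving the continuity equation is the push-forward of $\mu_0$ by the flow
\cite[Proposition 8.1.8]{AGS}. Hence $\supp\mu_t=X(t,\supp\mu_0)$ for
$t\ge0$.

Let $c\ge0$ be a lower bound for $\psi$ on $\supp\mu_t\times\supp
\mu_{t-\tau}$ for all $t\ge0$. Fix a unit vector $v$ and put
$\bar u(t):=\int\langle q,v\rangle\,d\mu_t(q)$. A barrier is now constant
on $[-\tau,0]$ and solves
\[
m'(t)=c\,e^{-K\tau}\alpha(t)\,\big(\bar u(t-\tau)-m(t-\tau)\big),
\qquad t>0.
\]
Let $m(0)<\inf_{x\in S}\langle x,v\rangle$, and suppose that some function
$u(s)=\langle X(s,\xi),v\rangle$ with $\xi\in\supp\mu_0$ meets $m$. By
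compactness, we may choose $\xi$ so that this happens at the earliest
possible time $t>0$. As in Lemma \ref{comp}, $m$ is nondecreasing up to
time $t$ and $y(s):=u(s)-m(s-\tau)\ge0$. In place of \eqref{key} we have
\[
u'(s)+Ky(s)\ge c\,\alpha(s)\big(\bar u(s-\tau)-m(s-\tau)\big)
=e^{K\tau}m'(s).
\]
Therefore
$\int_0^te^{Ks}(u'+Ky)\,ds\ge\int_0^{t+\tau}e^{Ks}m'(s-\tau)\,ds$. The
computation \eqref{upper}, with $K$ in place of $2K$, gives the opposite
strict inequality. So no characteristic meets the barrier.

We conclude as for Theorem \ref{main}. The choice $c=0$ confines the
supports to $\{|x|\le R_0\}$. The choice $c=\psi_0$ then traps their
projections between two barriers, whose distance satisfies
$r(0)=\diam S+\epsilon$ and $r'\le-\psi_0e^{-K\tau}\alpha\,r$ for $t>0$.
\end{proof}

\end{document}
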